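\documentclass{article}
\usepackage{amsmath, amsthm, amsfonts, times, latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\def\Ex{\mathop{\rm I\!E}\nolimits}
\def\Pr{\mathop{\rm I\!P}\nolimits}
\def\Var{\mathop{\rm Var}\nolimits}
\def\Ave{\mathop{\rm Ave}}
\def\B{\mathbb{B}}
\def\Y{\mathbb{Y}}
\def\F{\mathbb{F}}

\begin{document}

\title{Nemirovski's Inequality for All Norms\\ with Bounded Dual Cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\B$ be a real normed space of dimension $d$ whose dual has cotype $2$ constant at most $\gamma$. We prove that independent, centered random vectors in $\B$ satisfy $\Ex \|\sum_i X_i\|^2 \le C(\gamma) \log(2d) \sum_i \Ex \|X_i\|^2$, and we prove the analogous inequality for every cotype $q < \infty$. We also show that for spaces with bounded cotype $q$ constant, Pisier's bound $O(\log d)$ for the $K$-convexity constant improves to $O(\sqrt{\log d})$. These orders in $d$ are optimal. As a consequence, the sample size needed for the law of large numbers in the worst $d$-dimensional quotient of a given infinite-dimensional Banach space is of order $1$, $\log d$ or $d$. The proof uses locally decodable codes of rate close to one.
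\end{abstract}

\section{Introduction.}

Second moments of independent, centered random vectors $X_1, \ldots, X_n$ in a Hilbert space are additive: the sum $S_n = \sum_{i=1}^n X_i$ satisfies $\Ex \|S_n\|^2 = \sum_{i=1}^n \Ex \|X_i\|^2$. In a general real normed space $(\B, \|\cdot\|)$ of dimension $d$, this identity gives way to an inequality,
\begin{equation}
\label{ineq: Nem}
	\Ex \|S_n\|^2 \ \le \ K \sum_{i=1}^n \Ex \|X_i\|^2 .
\end{equation}
Let $K(\B)$ be the smallest constant that works for all $n$ and all such $X_i$. Nemirovski \cite{Nem} showed that $K(\B) = O(\log d)$ for the maximum norm. This is why a sample mean can be accurate in all coordinates although $n$ is far smaller than $d$. D\"umbgen, van de Geer, Veraar and Wellner \cite{DGVW} compared three proofs of this fact and obtained explicit constants. For an arbitrary norm they noted that $K(\B) \le D(\B)^2 \le d$, where $D(\B)$ is the Banach--Mazur distance from $\B$ to $\ell_2^d$. Both orders of magnitude, $d$ and $\log d$, are attained. Throughout, $\epsilon_1, \epsilon_2, \ldots$ are independent random signs with mean zero.

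\begin{example} \textbf{(The space $\ell_1^d$)} \
\label{ex: ell1}
Let $n = d$ and $X_i = \epsilon_i e_i$ with the unit vectors $e_i$. Then $\|X_i\| = 1$ and $\|S_n\| = n$. Hence $K(\ell_1^d) = d$.
\end{example}

\begin{example} \textbf{(The space $\ell_\infty^d$)} \
\label{ex: ellinfty}
Let $n = \lfloor \log_2(2d) \rfloor$. There is a $d \times n$ matrix of signs whose rows include every point of $\{-1,1\}^n$ or its negative. If $x_1, \ldots, x_n$ are its columns and $X_i = \epsilon_i x_i$, then again $\|X_i\| = 1$ and $\|S_n\| = n$. Hence $K(\ell_\infty^d) \ge \lfloor \log_2(2d) \rfloor$.
\end{example}

Which property of a norm is responsible for the logarithm? The three proofs in \cite{DGVW} all use the coordinates of $\ell_\infty^d$. A coordinate-free candidate is the cotype of the dual space $\B'$. For $2 \le q < \infty$, the \textsl{cotype $q$ constant} $C_q(\Y)$ of a normed space $\Y$ is the smallest $\gamma$ such that
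$$
	\Bigl( \sum_j \|y_j\|^q \Bigr)^{1/q}
	\ \le \ \gamma \Bigl( \Ex \Bigl\| \sum_j \epsilon_j y_j \Bigr\|^2 \Bigr)^{1/2}
$$
for all finite families $(y_j)$ in $\Y$. The constant $C_2(\B')$ is $\sqrt{d}$ in Example~\ref{ex: ell1} and at most $\sqrt{2}$ in Example~\ref{ex: ellinfty}. In general,
\begin{equation}
\label{ineq: old}
	C_2(\B')^2 \ \le \ K(\B) \ \le \ C \, C_2(\B')^2 \log^2(2d)
\end{equation}
with a universal $C$. The lower bound is elementary. The upper bound comes from Pisier's theorem \cite{P80} that the norm $\kappa(\B)$ of the Rademacher projection, also called the $K$-convexity constant, is $O(\log d)$. It misses Nemirovski's inequality by one logarithm. Three further facts about $\kappa$ are relevant here:
\begin{quote}
(a) for general spaces the order $\log d$ cannot be improved, by an example of Bourgain \cite{B84a};\\
(b) it improves to $\sqrt{\log d}$ for lattices and for subspaces of $L_1$ (results of Pisier; see \cite{P81,JS}), and for subspaces of the trace class, by the embedding theorem of Naor, Pisier and Schechtman \cite{NPS};\\
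(c) $\kappa(\B)$ is bounded independently of $d$ if \textsl{both} $\B$ and $\B'$ have bounded cotype constants for some finite exponents, by the recent solution \cite{OAI} of the cotype--cotype problem.
\end{quote}
The arguments behind (b) rely on the special structure of these spaces, and the hypothesis of (c) excludes $\ell_\infty^d$. Under a cotype assumption on one side only, we know of no earlier improvement of Pisier's bound.

We prove that such a one-sided assumption suffices for Nemirovski's inequality:
\begin{equation}
\label{ineq: new}
	K(\B) \ \le \ C(\gamma) \log(2d) \qquad\text{whenever} \ C_2(\B') \le \gamma .
\end{equation}
There is a corresponding inequality for each $q < \infty$, and $\kappa(\B) \le C(q,\gamma) \sqrt{\log(2d)}$ whenever $C_q(\B) \le \gamma$ or $C_q(\B') \le \gamma$. In each case the order in $d$ is optimal. The constants depend only on $q$ and $\gamma$, but they are very large.

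Section~\ref{sec: Duality} states these results. Section~\ref{sec: Codes} presents the central estimate. It turns a function on $\{-1,1\}^n$ with $n$ large Fourier coefficients of degree one into a function with exponentially many Fourier coefficients that are not too small, and this forces the dimension to be exponential in $n$. The conversion uses the lifted codes of Guo, Kopparty and Sudan \cite{GKS}. Section~\ref{sec: Thinning} passes from this estimate to the sharp exponents. In Section~\ref{sec: Comparisons} we compare the old and new bounds, and we show that Hilbert space and the two examples above represent the only three possible sample sizes for the quotients of a Banach space. The proofs are collected in Section~\ref{sec: Proofs}.

\section{The duality approach: Type inequalities from cotype.}
\label{sec: Duality}

All spaces are real and nonzero. Until Section~\ref{sec: Comparisons} they are finite-dimensional. We fix $q \in [2,\infty)$ and $\gamma \ge 1$ and put $p := q/(q-1)$. The dimension $d$ enters only through
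$$
	\lambda(\B) \ := \ 1 + \log D(\B) \ = \ \lambda(\B') \ \le \ 2 \log(2d) ,
$$
where the inequality follows from John's bound $D(\B) \le \sqrt{d}$.

\subsection{Sums of independent random vectors}

The \textsl{type $p$ constant} $T_p(\B)$ is the smallest $T$ such that
$$
	\Bigl( \Ex \Bigl\| \sum_j \epsilon_j x_j \Bigr\|^2 \Bigr)^{1/2}
	\ \le \ T \Bigl( \sum_j \|x_j\|^p \Bigr)^{1/p}
$$
for all finite families $(x_j)$ in $\B$. One always has $C_q(\B') \le T_p(\B)$; see \cite[Chapter 9]{LT}. Our main result is a converse.

\begin{theorem}
\label{thm: type}
There is a constant $C = C(q,\gamma)$ such that every finite-dimensional space $\B$ with $C_q(\B') \le \gamma$ satisfies
$$
	T_p(\B) \ \le \ C \lambda(\B)^{1/q} .
$$
Consequently, for independent, centered random vectors $X_1, \ldots, X_n$ in $\B$,
$$
	\Ex \|S_n\|^p \ \le \ (2C)^p \, \lambda(\B)^{p-1} \sum_{i=1}^n \Ex \|X_i\|^p .
$$
\end{theorem}

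The case $q = 2$ gives (\ref{ineq: new}). Under the cotype assumption it replaces the bound $K(\B) \le D(\B)^2$ by a multiple of $1 + \log D(\B)$. It applies, for instance, with one constant to all finite-dimensional quotients of the disc algebra, whose dual has cotype $2$ by \cite{B84b}. The exponent $1/q$ is optimal for every $q$, since $C_q(\ell_1^d) \le \sqrt{2}$, while Example~\ref{ex: ellinfty} gives $T_p(\ell_\infty^d) \ge \lfloor \log_2(2d) \rfloor^{1/q}$.

\subsection{The Rademacher projection}

We identify a vector $v \in \F_2^n$ with its support, a subset of $[n] := \{1,\ldots,n\}$ of cardinality $|v|$. For $x \in \{-1,1\}^n$ let $x^v := \prod_{j \in v} x_j$. A function $F : \{-1,1\}^n \to \Y$ has the Fourier expansion and the norm
$$
	F(x) \ = \ \sum_{v \in \F_2^n} x^v \hat{F}(v) , \qquad
	\|F\| \ := \ \bigl( \Ex \|F(\epsilon_1,\ldots,\epsilon_n)\|^2 \bigr)^{1/2} .
$$
Its Rademacher projection is the function $x \mapsto \sum_j x_j \hat{F}(e_j)$. The constant $\kappa(\Y)$ is the supremum of the norms of these projections over all $n$ and all $F$ with $\|F\| \le 1$. Standard duality arguments give
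\begin{equation}
\label{ineq: duality}
	\kappa(\B) \ = \ \kappa(\B') \quad\text{and}\quad T_p(\B) \ \le \ \kappa(\B) \, C_q(\B') .
\end{equation}
Pisier's theorem states that $\kappa(\Y)$ is at most a universal multiple of $\lambda(\Y)$; see \cite{IRRRY} for an elementary account.

\begin{theorem}
\label{thm: Rad}
There is a constant $C = C(q,\gamma)$ such that every finite-dimensional space $\Y$ with $C_q(\Y) \le \gamma$ or $C_q(\Y') \le \gamma$ satisfies
$$
	\kappa(\Y) \ \le \ C \sqrt{\lambda(\Y)} .
$$
\end{theorem}

The exponent $1/2$ does not depend on $q$. It is optimal, by (\ref{ineq: duality}) with $q = 2$ and Example~\ref{ex: ellinfty}. For $q > 2$, Theorem~\ref{thm: type} is stronger than what follows from Theorem~\ref{thm: Rad} and (\ref{ineq: duality}).

\subsection{Cubes as quotients}

The space $\ell_\infty^n$ is a quotient of $\ell_1^{2^n}$, which has bounded cotype constants. The next result shows that this exponential cost in dimension is unavoidable.

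\begin{corollary}
\label{cor: quotient}
Suppose that $\dim \Y = d$, that $C_q(\Y) \le \gamma$, and that some quotient of $\Y$ has Banach--Mazur distance at most $\Delta$ from $\ell_\infty^n$. Then
$$
	\log(2d) \ \ge \ c \, n / \Delta^q \qquad\text{with} \ c = c(q,\gamma) > 0 .
$$
\end{corollary}

Pisier's bound yields only $\log(2d) \ge c \, n^{1/q} / \Delta$. The corollary should be distinguished from Pisier's dichotomy problem \cite{STJ,Dich}, which concerns \textsl{subspaces} of $\ell_\infty^N$ with bounded cotype constant.

\section{The combinatorial step: Patterns and codes.}
\label{sec: Codes}

In this section and the next, $\Y$ is a fixed finite-dimensional space with $C_q(\Y) \le \gamma$, and
$$
	m \ := \ \lceil (3\gamma)^q \rceil .
$$
We write $\Ave$ for a uniform average. For $1 \le b \le n$ define
$$
	\alpha(n,b) \ := \ \max \Bigl\{ \Bigl( \Ave_{|v| = b} \|\hat{F}(v)\|^2 \Bigr)^{1/2} :
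		F : \{-1,1\}^n \to \Y , \ \|F\| \le 1 \Bigr\} \ \in \ (0,1] .
$$
The central estimate is the following.

\begin{theorem}
\label{thm: core}
Let $\beta := 1/(4 \log_2 m)$. There is a constant $C_0 \ge 1$, depending only on $m$, such that
$$
	\alpha(n,1) \ \le \ \bigl( C_0 \lambda(\Y) / n \bigr)^{\beta} \qquad\text{for all} \ n \ge 1 .
$$
\end{theorem}

We shall show that if $\alpha(n,1)$ is not small, then $\alpha(n',b) \ge 2^{-b/2}$ for some $b$ proportional to $n$ and some $n' \ge 4b$. Part (a) of the next lemma then forces $D(\Y)^2 \ge 2^b$.

\begin{lemma}
\label{lem: alpha}
The numbers $\alpha(n,b)$ have the following properties:\\
(a) \ $\binom{n}{b} \alpha(n,b)^2 \le D(\Y)^2$;\\
(b) \ $\alpha(n,b) \le \alpha(n',b)$ for $b \le n' \le n$, and $\alpha(n,b) \le \alpha(n-j,b-j)$ for $0 \le j < b$;\\
(c) \ $\alpha(rn,r) \le \alpha(n,1)^r$ for integers $r \ge 1$.
\end{lemma}

The general scheme of averaging over a finite group and repeating a growth step until it conflicts with a Hilbert space estimate also appears in \cite{OAI}, where the growth step needs cotype on both sides. Locally decodable codes were linked to cotype by Bri\"et, Naor and Regev \cite{BNR}. They combined such codes with Pisier's bound to show that certain tensor products have no finite cotype. Here codes serve to improve Pisier's bound itself.

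\subsection{A set function on $\F_2^n$}

For vectors $v_1, v_2, \ldots$ in $\F_2^n$ and a set $J$ of indices, write $v_J := \sum_{j \in J} v_j$. The next lemma contains all that we need to know about an extremal function in the definition of $\alpha(n,b)$. Roughly, $\nu(A)$ is the norm of the part of this function with frequencies in $A$.

\begin{lemma}
\label{lem: nu}
For $1 \le b \le n$ there is a function $\nu \ge 0$ on the subsets of $\F_2^n$ with the following properties.

\noindent
(a) \ $\nu$ is invariant under permutations of the coordinates, and $\nu(\{v\}) = \alpha(n,b)$ if $|v| = b$.

\noindent
(b) \ $\nu(A) \le \nu(A') \le 1$ for affine subspaces $A \subset A'$.

\noindent
(c) \ Let $v_1, \ldots, v_m$ be linearly independent modulo a linear subspace $W$, and let $v_0$ be arbitrary. Put $A_J := v_0 + v_J + W$ for $J \subset [m]$, and let $A_{\rm odd}$ be the affine subspace $\bigcup_{|J| \, {\rm odd}} A_J$. Then
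$$
	3 \min_{1 \le j \le m} \nu(A_{\{j\}})
	\ \le \ \nu(A_{\rm odd}) + \sum_{|J| \, {\rm odd}, \ |J| \ge 3} \nu(A_J) .
$$
(d) \ Let $v_1, \ldots, v_{n'}$ be linearly independent modulo a linear subspace $W$, and let $1 \le b' \le n'$. Then
$$
	\Ave_{J \subset [n'], \, |J| = b'} \nu(v_J + W)^2 \ \le \ \alpha(n',b')^2 .
$$
\end{lemma}

\subsection{Patterns}

Fix an integer $\ell \ge 1$, and call a vector $v \in \F_2^n$ with $|v| = \ell$ a \textsl{brick}. A \textsl{pattern} $P$ is a family of pairwise disjoint bricks which is partitioned into nonempty \textsl{cells}, each cell being labelled either \textsl{odd} or \textsl{even}. Let $A(P)$ be the set of all sums of distinct bricks of $P$ which use an odd number of bricks from each odd cell and an even number from each even cell. This is an affine subspace of $\F_2^n$, and we abbreviate $\nu(P) := \nu(A(P))$. By permutation invariance, $\nu(P)$ depends only on the sizes and labels of the cells.

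Property (c) offers an alternative: one can either double $\nu(P)$, or triple the number of odd cells at a bounded cost. Since $\nu(P) \le 1$, the second possibility must occur often.

\begin{lemma}
\label{lem: pattern}
Let $\ell, s, T \ge 1$ be integers with $\ell s m^T \le n$. Suppose that $\alpha(n,\ell s) \ge 2^{-\tau s}$ for some $\tau \ge 0$, and let $\nu$ be given by Lemma~\ref{lem: nu} with $b = \ell s$. Then there is a pattern $P$ with $s m^T$ bricks, at most $m^T$ in each cell, such that $\nu(P) \ge 2^{-(\tau + mT)s}$ and the number $r$ of its odd cells satisfies
\begin{equation}
\label{ineq: r}
	s \, 3^{(T - \tau)/(m+1)} \ \le \ r \ \le \ s m^T .
\end{equation}
\end{lemma}

\subsection{Codes}

To profit from a pattern with $r$ odd cells, we pass to a quotient of $\F_2^n$ in which all bricks of a cell represent the same basis vector. Then $A(P)$ collapses to a single frequency of degree $r$. This has to be done for a large proportion of the frequencies of degree $r$ at once.

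By an \textsl{$(N,k,\ell,M)$-code} we mean a linear subspace $W \subset \F_2^N$ of codimension $k \ge 1$ such that each unit vector is congruent modulo $W$ to each of $M$ pairwise disjoint vectors of cardinality $\ell$. In the language of coding theory, $W$ is the space of parity checks of a code of rate $k/N$ in which every bit has $M$ disjoint recovery sets of size $\ell$.

\begin{lemma}
\label{lem: encode}
Let $\ell, s, T \ge 1$ be integers, and suppose that an $(N,k,\ell,M)$-code with $M \ge m^T$ exists. Assume that $L := \lfloor n/N \rfloor \ge 2 s m^T$ and that $\alpha(n,\ell s) \ge 2^{-\tau s}$ for some $\tau \ge 0$. Then there is an integer $r$ satisfying (\ref{ineq: r}) such that
$$
	\log_2 \alpha(kL,r) \ \ge \ - (\tau + mT) s - \frac{r^2}{2L} .
$$
\end{lemma}

The vectors of even cardinality in $\F_2^M$ form an $(M,1,1,M)$-code, the repetition code. It divides the number of variables by $M$, so we use it only once. Afterwards we need codes with $k/N$ close to one and with $M$ a large power of $\ell$. The following construction and its analysis are due to Guo, Kopparty and Sudan \cite{GKS}. We include the short proof.

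\begin{lemma}
\label{lem: code}
For each integer $t \ge 2$ there is a $\delta = \delta(t) \in (0,1)$ such that for every $Q \in \{2,4,8,\ldots\}$ there is a $(Q^t,k,Q-1,Q^{t-1})$-code with $k \ge (1 - 2Q^{-\delta}) Q^t$.
\end{lemma}

From now on let
$$
	t \ := \ 1 + \lceil (m+2) \log_2 m \rceil , \qquad
	a \ := \ 2t + 1 , \qquad \delta \ := \ \delta(t) .
$$
The last two lemmas combine into a step which can be iterated. It raises the degree, improves the exponential rate in the lower bound for $\alpha$, and keeps almost all variables.

\begin{lemma}
\label{lem: step}
Let $Q$ be a power of two which is sufficiently large in terms of $m$. Suppose that
$$
	b \ \ge \ Q , \qquad n \ \ge \ Q^a b , \qquad \alpha(n,b) \ \ge \ 2^{-b/Q} .
$$
Then there are integers $n'$ and $b'$ such that
$$
	(1 - 3Q^{-\delta}) n \le n' \le n , \qquad
	2b \le b' \le Q^t b , \qquad
	\alpha(n',b') \ \ge \ 2^{-b'/(2Q)} .
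$$
\end{lemma}

In the proof of Theorem~\ref{thm: core} the parameter $Q$ first grows and then shrinks as $b$ approaches $n$, so that the losses $3Q^{-\delta}$ have a small sum.

\section{The analytic step: Thinning and finite differences.}
\label{sec: Thinning}

Theorem~\ref{thm: core} identifies the correct scale for $n$, namely $\lambda(\Y)$, but its exponent $\beta$ is poor. It improves itself to the following statement: the Rademacher projection is bounded once it is thinned at random by a factor of order $\lambda(\Y)$. Theorems~\ref{thm: type} and~\ref{thm: Rad} both follow from it.

\begin{theorem}
\label{thm: thinning}
Let $k_o := \lceil C_0 \lambda(\Y) \rceil$. Let $I$ be a random subset of $[n]$, independent of the signs $\epsilon_j$, which contains each point independently with probability $1/k_o$. Then for all $F : \{-1,1\}^n \to \Y$,
$$
	\Bigl( \Ex \Bigl\| \sum_{j \in I} \epsilon_j \hat{F}(e_j) \Bigr\|^2 \Bigr)^{1/2}
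	\ \le \ C_1 \|F\| ,
$$
where $C_1$ depends only on $m$.
\end{theorem}

The sum on the left is the derivative at $\rho = 0$ of the random polynomial
\begin{equation}
\label{def: f}
	f(\rho) \ := \ \sum_{v \subset I} \rho^{|v|} \epsilon^v \hat{F}(v) .
\end{equation}
We regard $f(\rho)$ as an element of the space of $\Y$-valued functions of $(I,\epsilon)$, with its $L_2$-norm. Its finite differences
$$
	\Delta_h^r f \ := \ \sum_{i=0}^r (-1)^{r-i} \binom{r}{i} f(ih)
$$
are controlled by the numbers $\alpha(\cdot,r)$:

\begin{lemma}
\label{lem: differences}
If $r \ge 1$ and $1/h \ge r$ are integers, then $\|\Delta_h^r f\| \le 2^r \alpha(k_o/h, r) \|F\|$.
\end{lemma}

For large $r$ this bound is $O(h^2)$, by Lemma~\ref{lem: alpha}(c) and Theorem~\ref{thm: core}. We then recover $f'(0)$ by the dyadic argument used for Marchaud's inequality; see \cite[Chapter 2]{DL}. Writing $f(\rho)$ as an average of conditional expectations, as we do in the proofs, is a device familiar from Pisier's work \cite{P82}.

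\section{Comparisons.}
\label{sec: Comparisons}

\paragraph{Sample sizes.}
For a finite-dimensional space $E$, let $n(E)$ be the smallest integer such that
$$
	\Ex \|S_n / n\|^2 \ \le \ 1/4
$$
for all $n \ge n(E)$ and all independent, centered $X_1, \ldots, X_n$ in the unit ball of $E$. By symmetrization,
\begin{equation}
\label{ineq: LLN}
	\Ex \|S_n / n\|^2 \ \le \ 4 \, T_p(E)^2 \, n^{-2/q}
\end{equation}
for such vectors. Thus Theorem~\ref{thm: type} gives $n(E) \le C(q,\gamma) \lambda(E)$ if $C_q(E') \le \gamma$. Table~\ref{tab: old new} lists the resulting improvements. Every entry of its last row is attained, up to constants, by $\ell_\infty^d$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|}
	\hline
	& $K(\B)$, for $q = 2$ & $T_p(\B)$ & $\kappa(\B)$ & $n(\B)$ \\
	\hline\hline
	From Pisier's bound & $(\log d)^2$ & $\log d$ & $\log d$ & $(\log d)^q$ \\
	\hline
	Theorems \ref{thm: type} and \ref{thm: Rad}
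		& $\log d$ & $(\log d)^{1/q}$ & $(\log d)^{1/2}$ & $\log d$ \\
	\hline
\end{tabular}
\caption{Orders of the upper bounds when $C_q(\B') \le \gamma$, for fixed $q$ and $\gamma$.}
\label{tab: old new}
\end{table}

\paragraph{Only three rates are possible.}
Now let $\B$ be an infinite-dimensional Banach space. Observing $d$ linearly independent continuous functionals of a random vector in $\B$ amounts to working in a $d$-dimensional quotient $E$ of $\B$. Let $n_\B(d)$ and $\kappa_\B(d)$ be the suprema of $n(E)$ and $\kappa(E)$ over all such quotients.

\begin{theorem}
\label{thm: three}
For every infinite-dimensional Banach space $\B$, exactly one of the following holds. The implied constants may depend on $\B$ but not on $d \ge 2$.

\noindent
(i) \ $\B$ has some type $p > 1$. Then $n_\B(d) \asymp 1$ and $\kappa_\B(d) \asymp 1$.

\noindent
(ii) \ $\B$ has no type $p > 1$, and $\B'$ has finite cotype. Then $n_\B(d) \asymp \log d$ and $\kappa_\B(d) \asymp \sqrt{\log d}$.

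\noindent
(iii) \ $\B'$ has no finite cotype. Then $n_\B(d) \asymp d$ and $\kappa_\B(d) \asymp \log d$.
\end{theorem}

The new assertions are the upper bounds in (ii); the rest follows from classical theorems. In particular, $n_\B(d) = o(d)$ already implies $n_\B(d) = O(\log d)$. Rates such as $(\log d)^2$ or $\sqrt{d}$ do not occur.

\paragraph{The dependence on $\gamma$.}
Our constants could be computed from the proofs, but they grow very fast with $\gamma$, because $\delta(t)$ is tiny. If $\gamma$ grows with $d$, then (\ref{ineq: old}) may be the better bound. We do not know whether $K(\B) \le C \, C_2(\B')^2 \log(2d)$ holds with a universal constant $C$.

\section{Proofs.}
\label{sec: Proofs}

We give the proofs in their logical order, beginning with Section~\ref{sec: Codes}.

\subsection{Proofs for Section~\ref{sec: Codes}}

\paragraph{Preliminaries.}
Let $\Omega$ be a finite probability space. For $z_j \in L_2(\Omega;\Y)$, the triangle inequality in $\ell_{q/2}$ gives
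$$
	\Bigl( \sum_j \|z_j\|^q \Bigr)^{2/q}
	\ \le \ \Ex_\omega \Bigl( \sum_j \|z_j(\omega)\|^q \Bigr)^{2/q}
	\ \le \ \gamma^2 \Ex \Bigl\| \sum_j \epsilon_j z_j \Bigr\|^2 .
$$
Thus $C_q(L_2(\Omega;\Y)) \le \gamma$. Applying the definition of $\alpha(n,b)$ for each $\omega$ and averaging, we also get
\begin{equation}
\label{ineq: amplify}
	\Ave_{|v| = b} \|\hat{G}(v)\|^2 \ \le \ \alpha(n,b)^2 \|G\|^2
	\qquad\text{for} \ G : \{-1,1\}^n \to L_2(\Omega;\Y) .
\end{equation}

For a function $F$ on $\{-1,1\}^n$ with values in a normed space and $A \subset \F_2^n$, put $F_A(x) := \sum_{v \in A} x^v \hat{F}(v)$. For a linear subspace $W$, let $W^\perp$ be the group of all $g \in \{-1,1\}^n$ with $g^w = 1$ for all $w \in W$. Then $F_{v_0 + W}(x) = \Ave_{g \in W^\perp} g^{v_0} F(gx)$, where $gx$ is the coordinatewise product. Hence
\begin{equation}
\label{ineq: affine}
	\|F_A\| \ \le \ \|F\| \qquad\text{for every affine subspace} \ A .
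\end{equation}
Finally, if $v_1, \ldots, v_k$ are linearly independent modulo $W$, then by linear algebra,
\begin{equation}
\label{eq: signs}
	\bigl\{ (g^{v_1}, \ldots, g^{v_k}) : g \in W^\perp \bigr\} \ = \ \{-1,1\}^k .
\end{equation}

\paragraph{Proof of Lemma~\ref{lem: nu}.}
Let $H$ attain the maximum in the definition of $\alpha(n,b)$. Let $\Omega$ be the set of permutations of $[n]$ with the uniform distribution. Define $F : \{-1,1\}^n \to L_2(\Omega;\Y)$ by $\hat{F}(v)(\pi) := \hat{H}(\pi v)$, and put
$$
	\nu(A) \ := \ \|F_A\| \ = \ \Bigl( \Ave_\pi \|H_{\pi A}\|^2 \Bigr)^{1/2} .
$$
Then $\|F\| \le 1$, and (a) is clear. Part (b) follows from (\ref{ineq: affine}), because $F_A = (F_{A'})_A$.

In (c) the sets $A_J$ are pairwise disjoint. Put $Z := \sum_{j=1}^m F_{A_{\{j\}}}$. For $g \in W^\perp$,
$$
	Z(gx) \ = \ g^{v_0} \sum_{j=1}^m g^{v_j} F_{A_{\{j\}}}(x) .
$$
By (\ref{eq: signs}), all sums $\sum_j \pm F_{A_{\{j\}}}$ therefore have the same norm as $Z$. The cotype inequality in $L_2(\{-1,1\}^n \times \Omega;\Y)$ yields
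$$
	\|Z\| \ \ge \ \gamma^{-1} m^{1/q} \min_j \nu(A_{\{j\}}) \ \ge \ 3 \min_j \nu(A_{\{j\}}) .
$$
On the other hand, $Z$ equals $F_{A_{\rm odd}}$ minus the sum of the $F_{A_J}$ over all $J$ of odd cardinality at least $3$. The triangle inequality gives (c).

For (d), define $G(y) := \sum_{J \subset [n']} y^J F_{v_J + W}$ for $y \in \{-1,1\}^{n'}$. This function takes values in $L_2(\{-1,1\}^n \times \Omega;\Y)$. Let $U$ be the span of $W$ and $v_1, \ldots, v_{n'}$. Given $y$, choose $g \in W^\perp$ with $g^{v_j} = y_j$ for all $j$. Then $G(y)$ is the function $x \mapsto F_U(gx)$, so $\|G(y)\| \le 1$. Since $\|\hat{G}(J)\| = \nu(v_J + W)$, the claim follows from (\ref{ineq: amplify}). \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem: alpha}.}
Choose a Euclidean norm $\|\cdot\|_o$ on $\Y$ with $\|y\|_o \le \|y\| \le D(\Y) \|y\|_o$. Parseval's identity for this norm gives $\sum_v \|\hat{F}(v)\|^2 \le D(\Y)^2 \|F\|^2$, and (a) follows.

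For (b) we apply Lemma~\ref{lem: nu}(d) with $v_i = e_i$. The choice $W = \{0\}$ gives the first inequality. For the second, let $n' = n - j$, and let $W$ be spanned by the last $j$ unit vectors. If $|J| = b - j$, then $v_J + W$ contains a vector of cardinality $b$, so $\nu(v_J + W) \ge \alpha(n,b)$.

For (c), take the function $F$ constructed in the previous proof for the pair $(rn,r)$, and split the variables into $r$ groups of size $n$. Apply (\ref{ineq: amplify}) with $b = 1$ to one group after another, treating the remaining variables as part of $\Omega$. This shows that the average of $\|\hat{F}(v)\|^2$, over all $v$ with exactly one point in each group, is at most $\alpha(n,1)^{2r}$. Each term of the average equals $\alpha(rn,r)^2$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem: pattern}.}
We first describe a single move. Suppose that the cells of a pattern $P$ are divided into two subpatterns $P_0$ and $P_1$, where $P_1$ has at least one odd cell. If $P_0$ is empty, we put $A(P_0) = \{0\}$. Place copies $P_2, \ldots, P_m$ of $P_1$ on disjoint sets of unused coordinates. Write $A(P_j) = v_j + W_j$ with linear subspaces $W_j$, and put $W := W_0 + \cdots + W_m$. For $j \ge 1$ we have $v_j \notin W_j$, because $P_j$ has an odd cell. As the supports are disjoint, $v_1, \ldots, v_m$ are linearly independent modulo $W$. The sets in Lemma~\ref{lem: nu}(c) have the following properties.
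\begin{itemize}
\item $A_{\{j\}}$ contains $A(P_0 \cup P_j)$. Hence $\nu(A_{\{j\}}) \ge \nu(P)$.
\item $A_J = A(P^J)$, where $P^J$ is the pattern $P_0 \cup P_1 \cup \cdots \cup P_m$ with all cells of the copies $P_j$, $j \in [m] \setminus J$, relabelled as even.
\item $A_{\rm odd} \subset A(P^*)$, where $P^*$ consists of $P_0$ and of the cells obtained by merging each cell of $P_1$ with its $m-1$ copies, keeping its label. Indeed, the number of bricks that an element of $A_J$ takes from a merged cell is even if the label is even, and has the parity of $|J|$ if the label is odd.
\end{itemize}
By Lemma~\ref{lem: nu}(b) and (c), at least one of the following holds:
$$
	\text{(A)} \quad \nu(P^*) \ge 2 \nu(P) ; \qquad
	\text{(B)} \quad \nu(P^J) \ge 2^{-m} \nu(P) \ \text{ for some $J$ with $|J| \ge 3$.}
$$
The move replaces $P$ with $P^*$ if (A) holds, and with $P^J$ otherwise. In both cases $P_0$ is unchanged, and $P_1$ is replaced with a subpattern having $m$ times as many bricks. The number of odd cells of this subpattern stays the same in a move of type (A) and is multiplied by at least $3$ in a move of type (B).

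Now start with $s$ odd cells consisting of one brick each. This pattern has $\nu(P) = \alpha(n,\ell s) \ge 2^{-\tau s}$. Regard its cells as $s$ separate subpatterns, and perform $T$ moves on each of them, the other $s - 1$ subpatterns forming $P_0$. There are enough coordinates, since $\ell s m^T \le n$. In the end each subpattern has $m^T$ bricks. Let $k_i$ be the number of moves of type (B) on the $i$-th subpattern, and let $k := \sum_i k_i \le sT$. The final pattern satisfies
$$
	1 \ \ge \ \nu(P) \ \ge \ 2^{-\tau s + (sT - k) - mk} \ \ge \ 2^{-(\tau + mT)s} .
$$
In particular $k \ge s (T - \tau)/(m+1)$. By convexity, $r \ge \sum_i 3^{k_i} \ge s \, 3^{k/s}$. Finally, $r$ is at most the number of bricks. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem: encode}.}
Since $\ell \le N$, we have $\ell s m^T \le NL \le n$. Let $\nu$, $P$ and $r$ be given by Lemma~\ref{lem: pattern}. Choose $L$ disjoint blocks of $N$ coordinates, put a copy of the code on each block, and let $W \subset \F_2^n$ be the sum of these copies. In each block select $k$ unit vectors which are linearly independent modulo the code. Together they form a family $v_1, \ldots, v_{kL}$ which is linearly independent modulo $W$.

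Call a set $J \subset [kL]$ with $|J| = r$ \textsl{scattered} if the vectors $v_j$, $j \in J$, lie in different blocks. We claim that then
\begin{equation}
\label{ineq: scattered}
	\nu(v_J + W) \ \ge \ \nu(P) .
\end{equation}
Match the odd cells of $P$ with the vectors $v_j$, $j \in J$. Match the even cells with arbitrary unit vectors in further blocks, one block for each cell. This is possible because $P$ has at most $s m^T \le L$ cells. Each cell has at most $M$ bricks. So we may replace its bricks with equally many disjoint bricks in the corresponding block, all congruent modulo $W$ to the matched unit vector. The new pattern $\tilde{P}$ is the image of $P$ under a permutation of the coordinates. Modulo $W$, an odd number of bricks from a cell add up to the matched unit vector, and an even number add up to $0$. Thus $A(\tilde{P}) \subset v_J + W$, and (\ref{ineq: scattered}) follows from Lemma~\ref{lem: nu}(a) and (b).

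We have $r \le L/2$, and $1 - x \ge 4^{-x}$ on $[0,1/2]$. So the proportion of scattered sets is
$$
	\prod_{i=0}^{r-1} \frac{k(L - i)}{kL - i}
	\ \ge \ \prod_{i=0}^{r-1} \Bigl( 1 - \frac{i}{L} \Bigr) \ \ge \ 2^{-r^2/L} .
$$
Now Lemma~\ref{lem: nu}(d) gives $\alpha(kL,r)^2 \ge 2^{-r^2/L} \nu(P)^2$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem: code}.}
Write $Q = 2^u$. Index the coordinates by the points of $\F_Q^t$, and let $W$ be the span over $\F_2$ of the indicator vectors of all affine lines. These vectors have even cardinality, so $W$ is a proper subspace. At least $Q^{t-1}$ lines pass through a given point. After this point is removed, they become disjoint sets of cardinality $Q - 1$, each congruent modulo $W$ to the unit vector of that point.

It remains to bound $\dim W$. This is the rank of the incidence matrix of lines and points, which is the same over $\F_2$ and over $\F_Q$. The monomials $x_1^{c_1} \cdots x_t^{c_t}$ with $0 \le c_i < Q$ are linearly independent functions on $\F_Q^t$. Call such a monomial \textsl{good} if, for some $j \in \{1, \ldots, \lfloor u/t \rfloor\}$, the binary digits of all $c_i$ vanish in the positions $(j-1)t, \ldots, jt - 1$. We claim that a good monomial sums to zero over every line $\{y + \xi z : \xi \in \F_Q\}$.

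Squaring is additive in characteristic two. Hence $\prod_i (y_i + \xi z_i)^{c_i}$ is a linear combination of powers $\xi^c$ with $c = c_1' + \cdots + c_t'$, where each binary digit of $c_i'$ is at most the corresponding digit of $c_i$. The sum $\sum_{\xi \in \F_Q} \xi^c$ vanishes unless $c = h(Q-1)$ for an integer $h \ge 1$. In that case $h \le t$, and $c + h = hQ$ is divisible by $2^{jt}$. But the residue of each $c_i'$ modulo $2^{jt}$ is at most $2^{(j-1)t} - 1$. So $c + h$ is congruent to an integer between $1$ and $t \, 2^{(j-1)t} < 2^{jt}$. This contradiction proves the claim.

The good monomials thus lie in the kernel of the incidence matrix. Its rank is therefore at most the number of the other monomials:
$$
	\dim W \ \le \ (1 - 2^{-t^2})^{\lfloor u/t \rfloor} Q^t \ \le \ 2 Q^{-\delta} Q^t ,
$$
where $\delta$ is defined by $2^{-\delta t} = 1 - 2^{-t^2}$. \hfill $\Box$

\paragraph{Proof of Lemma~\ref{lem: step}.}
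Write $Q = 2^u$ with $u \ge 4$, and put
$$
	\ell := Q - 1 , \qquad s := \lfloor b/\ell \rfloor , \qquad
	j := b - \ell s , \qquad T := (m+1) u + 2 .
$$
Then $b/(2Q) \le s \le b$ and $0 \le j < \ell$. By Lemma~\ref{lem: alpha}(b),
$$
	\alpha(n - j, \ell s) \ \ge \ 2^{-b/Q} \ \ge \ 2^{-2s} .
$$
Since $T \le (m+2) u$, we have $m^T \le Q^{t-1}$. Since $n \ge Q^{2t+2}$, the number $L := \lfloor (n-j)/Q^t \rfloor$ satisfies $L Q^t \ge n - 2Q^t \ge (1 - 1/Q) n$. In particular,
\begin{equation}
\label{ineq: L}
	L \ \ge \ Q^{t+1} b / 2 \ \ge \ 2 Q \, s m^T .
\end{equation}
We may therefore apply Lemma~\ref{lem: encode}, with $n - j$ in place of $n$, with $\tau = 2$ and with the code of Lemma~\ref{lem: code}. Put $n' := kL$ and $b' := r$. Then
$$
	n \ \ge \ n' \ \ge \ (1 - 2Q^{-\delta})(1 - 1/Q) n \ \ge \ (1 - 3Q^{-\delta}) n ,
$$
and by (\ref{ineq: r}),
$$
	2b \ \le \ (3/2)^u b/2 \ \le \ 3^u s \ \le \ b' \ \le \ s m^T \ \le \ Q^t b .
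$$
Using $s \le 3^{-u} b'$ and (\ref{ineq: L}), we obtain
$$
	- \log_2 \alpha(n',b')
	\ \le \ (2 + mT) s + \frac{(b')^2}{2L}
	\ \le \ \Bigl( \frac{2 + m(m+2)u}{3^u} + \frac{1}{4Q} \Bigr) b' .
$$
As $Q = 2^u$, the right side is at most $b'/(2Q)$ once $u$ is large enough in terms of $m$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm: core}.}
Fix a power of two $Q_0 \ge 16$ such that Lemma~\ref{lem: step} applies to all powers of two $Q \ge Q_0$ and
\begin{equation}
\label{ineq: Q0}
	3 \sum_{i=0}^\infty \Bigl( (2^i Q_0)^{-\delta} + (2^{i/a} Q_0 / 2)^{-\delta} \Bigr)
	\ \le \ \frac{1}{2} .
\end{equation}
Next fix an integer $T_0 \ge 1$ such that $3^{T/(2m+2)} \ge 2 Q_0 (m+1) T$ for all $T \ge T_0$. Both numbers depend only on $m$. Write $\alpha(n,1) = 2^{-\tau}$, and put
$$
	T \ := \ T_0 + \lceil 2\tau \rceil , \qquad
	M \ := \ m^T \ \le \ m^{T_0 + 1} \alpha(n,1)^{-2 \log_2 m} .
$$
It suffices to show that
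\begin{equation}
\label{ineq: goal}
	n \ \le \ \max \bigl( Q_0 M^2 , \ 8 Q_0^a M \log_2 D(\Y) \bigr) ,
\end{equation}
because the right side is at most $C_0 \lambda(\Y) \alpha(n,1)^{-1/\beta}$ for a suitable $C_0$ depending only on $m$. So assume that $n \ge Q_0 M^2$.

\textsl{The start.} Apply Lemma~\ref{lem: encode} with $\ell = s = 1$ and the repetition code of length $M$. Here $n_0 := \lfloor n/M \rfloor \ge Q_0 M$ plays the role of $L$. Since $\tau \le T/2$, we obtain an integer $b_0$ with $2 Q_0 (\tau + mT) \le b_0 \le M$ and
$$
	- \log_2 \alpha(n_0,b_0) \ \le \ \tau + mT + \frac{b_0^2}{2 n_0} \ \le \ \frac{b_0}{Q_0} .
$$
In particular, $b_0 \ge Q_0$ and $n_0 \ge 4 b_0$.

\textsl{The iteration.} Given $(n_i,b_i)$, put $\rho_i := n_i / b_i$. If $\rho_i < Q_0^a$, we stop. Otherwise let $Q_i$ be the largest power of two not exceeding $\min(2^i Q_0, \rho_i^{1/a})$. Then $Q_i \ge Q_0$, and the notation is consistent for $i = 0$. Let $(n_{i+1},b_{i+1})$ be the result of applying Lemma~\ref{lem: step} to $(n_i,b_i)$ with $Q = Q_i$.

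The hypotheses of that lemma hold by induction. First, $b_i \ge 2^i b_0 \ge Q_i$. Secondly, $n_i \ge Q_i^a b_i$ by the choice of $Q_i$. Thirdly, for $i \ge 1$ we have $\rho_i \le \rho_{i-1}/2$, so $Q_i \le 2 Q_{i-1}$, and therefore
$$
	\alpha(n_i,b_i) \ \ge \ 2^{-b_i/(2Q_{i-1})} \ \ge \ 2^{-b_i/Q_i} .
$$

\textsl{The end.} Since $\rho_i$ is at least halved in each step, the iteration stops at some index $j \ge 0$. For $i < j$ we have $\rho_i \ge 2^{j-1-i} Q_0^a$. Hence either $Q_i = 2^i Q_0$ or $Q_i \ge 2^{(j-1-i)/a} Q_0/2$. By (\ref{ineq: Q0}),
$$
	n_j \ \ge \ \Bigl( 1 - 3 \sum_{i<j} Q_i^{-\delta} \Bigr) n_0
	\ \ge \ \frac{n_0}{2} \ \ge \ \frac{n}{4M} .
$$
The stopping rule now gives $b_j \ge n / (4 M Q_0^a)$. Moreover $\rho_j \ge 4$. We have seen this for $j = 0$, and for $j \ge 1$ it follows from $\rho_j \ge \rho_{j-1} Q_{j-1}^{-t}/2 \ge Q_{j-1}^{t+1}/2$. Finally, $\alpha(n_j,b_j)^2 \ge 2^{-b_j}$. By Lemma~\ref{lem: alpha}(a),
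$$
	D(\Y)^2 \ \ge \ \binom{n_j}{b_j} 2^{-b_j} \ \ge \ (\rho_j/2)^{b_j} \ \ge \ 2^{b_j} .
$$
This proves (\ref{ineq: goal}). \hfill $\Box$

\subsection{Proofs for Section~\ref{sec: Thinning}}

\paragraph{Proof of Lemma~\ref{lem: differences}.}
Put $N := k_o/h$. Consider first a fixed map $\phi : [n] \to [N]$. For $J \subset [N]$, let $F^J$ be the part of $F$ with those frequencies $v$ whose image $\phi(v)$ equals $J$. For $y \in \{-1,1\}^N$ define
$$
	G(y) \ := \ \sum_{J \subset [N]} F^J \prod_{i \in J} \frac{1 + y_i}{2} .
$$
This is the part of $F$ with frequencies in the linear subspace $\{v : y_i = 1 \text{ for all } i \in \phi(v)\}$. So $\|G(y)\| \le \|F\|$ by (\ref{ineq: affine}). Furthermore, $\hat{G}(J) = \sum_{J' \supset J} 2^{-|J'|} F^{J'}$. The part of $\hat{G}(J)$ with frequencies in the subspace $\{v : \phi(v) \subset J\}$ is $2^{-|J|} F^J$. Thus (\ref{ineq: affine}) and (\ref{ineq: amplify}) yield
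$$
	\Ave_{|J| = r} \|F^J\|^2 \ \le \ 4^r \alpha(N,r)^2 \|F\|^2 .
$$
Now let $\phi(1), \ldots, \phi(n)$ be independent and uniform on $[N]$. By symmetry, $\Ex_\phi \|F^{[r]}\|^2$ obeys the same bound. The set $I := \{j : \phi(j) \le 1/h\}$ has the distribution specified in Theorem~\ref{thm: thinning}. By inclusion and exclusion,
$$
	\Pr \bigl( \phi(v) = [r] \,\big|\, I \bigr)
	\ = \ 1_{[v \subset I]} \sum_{i=0}^r (-1)^{r-i} \binom{r}{i} (ih)^{|v|} ,
$$
with $0^0 = 1$. Hence $\Delta_h^r f$ is the conditional expectation of $F^{[r]}(\epsilon)$ given $(I,\epsilon)$. Jensen's inequality completes the proof. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm: thinning}.}
Assume that $\|F\| \le 1$. We have to bound $\|f'(0)\|$, with $f$ as in (\ref{def: f}). For $0 \le \rho \le 1$ and fixed $I$, the function $f(\rho)$ is the mean of $F_{\{v : v \subset I'\}}$ over a random set $I'$ which keeps each point of $I$ independently with probability $\rho$. So $\|f(\rho)\| \le 1$ by (\ref{ineq: affine}).

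Let $R := \lceil 2/\beta \rceil$ and $h_j := 2^{-j}/(2R)$ for $j \ge 0$. For $R \le r \le 2R$, Lemma~\ref{lem: alpha}(b), (c) and Theorem~\ref{thm: core} give
$$
	\alpha(k_o/h_j, r) \ \le \ \alpha(r 2^j k_o, r) \ \le \ \alpha(2^j k_o, 1)^r
	\ \le \ 2^{-j \beta r} \ \le \ 4^{-j} .
$$
By Lemma~\ref{lem: differences},
\begin{equation}
\label{ineq: differences}
	\|\Delta_{h_j}^r f\| \ \le \ 4^{R - j} \qquad\text{for} \ R \le r \le 2R .
\end{equation}

For any polynomial $g$, let $\Lambda_h g$ be the derivative at $0$ of the polynomial of degree less than $R$ which agrees with $g$ at $0, h, \ldots, (R-1)h$. Then $h \Lambda_h g$ is a linear combination of these $R$ values of $g$, with coefficients depending only on $R$. We have $\Lambda_h g = g'(0)$ if $g$ has degree less than $R$. Considering monomials, we see that $\Lambda_h g \to g'(0)$ as $h \to 0$ for every $g$. By Newton's formula $g(ih) = \sum_r \binom{i}{r} \Delta_h^r g$, there are numbers $c_r$, depending only on $R$, such that
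$$
	h (\Lambda_h g - \Lambda_{2h} g) \ = \ \sum_{r=0}^{2R-2} c_r \Delta_h^r g
	\qquad\text{for all} \ g .
$$
Take $g(\rho) = \binom{\rho/h}{r}$ with $r < R$. Then the left side vanishes and the right side equals $c_r$. So $c_r = 0$ for $r < R$. Now (\ref{ineq: differences}) shows that $\|\Lambda_{h_j} f - \Lambda_{h_{j-1}} f\| \le C_R 2^{-j}$ for $j \ge 1$, with $C_R$ depending only on $R$. Since $\|f(\rho)\| \le 1$ on $[0,1]$, we may assume that $\|\Lambda_{h_0} f\| \le C_R$ as well. Summing over $j$ gives $\|f'(0)\| \le 2 C_R$. \hfill $\Box$

\subsection{Proofs for Sections~\ref{sec: Duality} and~\ref{sec: Comparisons}}

\paragraph{Proof of Theorem~\ref{thm: type}.}
Let $\Y := \B'$, and let $F : \{-1,1\}^n \to \Y$ satisfy $\|F\| \le 1$. With $I$ as in Theorem~\ref{thm: thinning}, put $U := \sum_{j \in I} \|\hat{F}(e_j)\|^q$ and $\mu := \Ex U$. That theorem and the cotype inequality give $\Ex U^{2/q} \le \gamma^2 C_1^2$. Since $\|\hat{F}(e_j)\| \le 1$, we have $\Var(U) \le \mu$. If $\mu \ge 8$, then $\Pr(U \ge \mu/2) \ge 1/2$ by Chebyshev's inequality, so $(\mu/2)^{2/q} \le 2 \gamma^2 C_1^2$. In either case $\mu \le C_2$ for a constant $C_2 = C_2(q,\gamma)$, that is,
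$$
	\sum_{j=1}^n \|\hat{F}(e_j)\|^q \ \le \ C_2 k_o .
$$
Given $x_1, \ldots, x_n \in \B$, choose such an $F$ which norms $\sum_j \epsilon_j x_j$ in $L_2(\{-1,1\}^n;\B)$. By H\"older's inequality,
$$
	\Bigl( \Ex \Bigl\| \sum_j \epsilon_j x_j \Bigr\|^2 \Bigr)^{1/2}
	\ = \ \sum_j \langle \hat{F}(e_j), x_j \rangle
	\ \le \ (C_2 k_o)^{1/q} \Bigl( \sum_j \|x_j\|^p \Bigr)^{1/p} .
$$
As $k_o \le 2 C_0 \lambda(\B)$, this is the bound for $T_p(\B)$. The second assertion follows from the symmetrization inequality $\Ex \|S_n\|^p \le 2^p \Ex \|\sum_i \epsilon_i X_i\|^p$ (see \cite[Lemma 6.3]{LT}) by conditioning on the $X_i$, since $p \le 2$ and $p/q = p - 1$. \hfill $\Box$

\paragraph{Proof of Theorem~\ref{thm: Rad}.}
By (\ref{ineq: duality}) we may assume that $C_q(\Y) \le \gamma$. Let $F : \{-1,1\}^n \to \Y$, and let $N$ be odd. Define $G$ on $\{-1,1\}^{n \times N}$ by substituting the sign of $\sum_{i=1}^N z_{ji}$ for the $j$-th variable of $F$. Then $\|G\| = \|F\|$, and the coefficient of $z_{ji}$ in $G$ is $\theta_N \hat{F}(e_j)$, where $\theta_N := N^{-1} \Ex |\sum_{i=1}^N \epsilon_i|$. Theorem~\ref{thm: thinning}, applied to $G$, gives
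$$
	\Bigl( \Ex \Bigl\| \sum_{j=1}^n \xi_j \hat{F}(e_j) \Bigr\|^2 \Bigr)^{1/2} \ \le \ C_1 \|F\|
	\qquad\text{with}\quad
	\xi_j := \theta_N \sum_{i \,:\, (j,i) \in I} \epsilon_{ji} .
$$
The $\xi_j$ are independent, symmetric and identically distributed. By Jensen's inequality, the left side is at least $\Ex |\xi_1|$ times the norm of the Rademacher projection of $F$. The central limit theorem, together with uniform integrability, shows that $\Ex |\xi_1| \to 2/(\pi \sqrt{k_o})$ as $N \to \infty$. Hence $\kappa(\Y) \le (\pi/2) C_1 \sqrt{k_o}$. \hfill $\Box$

\paragraph{Proof of Corollary~\ref{cor: quotient}.}
The space $\B := \Y'$ has a subspace at distance at most $\Delta$ from $\ell_1^n$. So its unit ball contains vectors $x_1, \ldots, x_n$ with $\|\sum_j \pm x_j\| \ge n/\Delta$ for all choices of signs. By Theorem~\ref{thm: type}, $n^{1/q}/\Delta \le T_p(\B) \le C (2 \log(2d))^{1/q}$. \hfill $\Box$

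\paragraph{Proof of Theorem~\ref{thm: three}.}
We use the following classical results.
\begin{itemize}
\item An infinite-dimensional Banach space without finite cotype contains, for every $d$, subspaces at distance arbitrarily close to $1$ from $\ell_\infty^d$. If it has no type $p > 1$, the same holds with $\ell_1^d$ (Maurey and Pisier \cite{MP}).
\item A Banach space has some type $p > 1$ if and only if its constant $\kappa$ is finite (Pisier \cite{P82}). As $\kappa(\B) = \kappa(\B')$, this property holds for $\B$ if and only if it holds for $\B'$.
\item The largest value of $\kappa$ among all spaces of dimension $d \ge 2$ is of order $\log d$ (Pisier \cite{P80}, Bourgain \cite{B84a}).
\end{itemize}
The duals of the $d$-dimensional quotients of $\B$ are exactly the $d$-dimensional subspaces of $\B'$. The three cases are exhaustive, and they are mutually exclusive because $C_q(\B') \le T_p(\B)$.

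In case (i), every quotient $E$ satisfies $T_p(E) \le T_p(\B)$ and $\kappa(E) = \kappa(E') \le \kappa(\B') < \infty$. Together with (\ref{ineq: LLN}), this gives both assertions.

In case (ii), choose $q$ with $\gamma := C_q(\B') < \infty$. Every quotient $E$ satisfies $C_q(E') \le \gamma$. So the upper bounds follow from (\ref{ineq: LLN}) and Theorems~\ref{thm: type} and~\ref{thm: Rad}. Since $\B'$ has no type $p > 1$, some quotient $E$ has distance less than $2$ from $\ell_\infty^d$. Transferring Example~\ref{ex: ellinfty} to $E$, we find that $n(E) > \lfloor \log_2(2d) \rfloor$. By (\ref{ineq: duality}), also $2 \kappa(E) \ge \kappa(\ell_\infty^d) \ge ( \lfloor \log_2(2d) \rfloor / 2 )^{1/2}$.

In case (iii), every $d$-dimensional space is at distance less than $2$ from a subspace of $\B'$, because it embeds almost isometrically into $\ell_\infty^N$ for large $N$. By duality, every $d$-dimensional space is at distance less than $2$ from a quotient of $\B$. Hence $\kappa_\B(d) \asymp \log d$, and Example~\ref{ex: ell1} gives $n_\B(d) > d$. Finally, $K(E) \le d$ implies $n_\B(d) \le 4d$. \hfill $\Box$

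\begin{thebibliography}{99}

\bibitem{B84a} J. Bourgain, On martingales transforms in finite dimensional lattices with an appendix on the $K$-convexity constant, \textit{Math. Nachr.} \textbf{119} (1984) 41--53.

\bibitem{B84b} J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, \textit{Acta Math.} \textbf{152} (1984) 1--48.

\bibitem{BNR} J. Bri\"et, A. Naor, and O. Regev, Locally decodable codes and the failure of cotype for projective tensor products, \textit{Electron. Res. Announc. Math. Sci.} \textbf{19} (2012) 120--130.

\bibitem{DL} R. A. DeVore and G. G. Lorentz, \textit{Constructive Approximation}, Springer, Berlin, 1993.

\bibitem{DGVW} L. D\"umbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, Nemirovski's inequalities revisited, \textit{Amer. Math. Monthly} \textbf{117} (2010) 138--160.

\bibitem{GKS} A. Guo, S. Kopparty, and M. Sudan, New affine-invariant codes from lifting, in \textit{Proceedings of the 4th Conference on Innovations in Theoretical Computer Science}, ACM, New York, 2013.

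\bibitem{IRRRY} S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff, An elementary exposition of Pisier's inequality (2020), arXiv:2009.10754.

\bibitem{JS} W. B. Johnson and G. Schechtman, Finite dimensional subspaces of $L_p$, in \textit{Handbook of the Geometry of Banach Spaces}, vol.~I, North-Holland, Amsterdam, 2001, 837--870.

\bibitem{LT} M. Ledoux and M. Talagrand, \textit{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{MP} B. Maurey and G. Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, \textit{Studia Math.} \textbf{58} (1976) 45--90.

\bibitem{NPS} A. Naor, G. Pisier, and G. Schechtman, Impossibility of dimension reduction in the nuclear norm, \textit{Discrete Comput. Geom.} \textbf{63} (2020) 319--345.

\bibitem{Nem} A. Nemirovski, Topics in non-parametric statistics, in \textit{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738, Springer, Berlin, 2000, 85--277.

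\bibitem{OAI} OpenAI, The cotype--cotype conjecture under the approximation property, preprint (2026), \texttt{github.com/openai/math}.

\bibitem{P80} G. Pisier, Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert, \textit{Ann. Sci. \'Ecole Norm. Sup.} \textbf{13} (1980) 23--43.

\bibitem{P81} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \textit{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5, \'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{P82} G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, \textit{Ann. of Math.} \textbf{115} (1982) 375--392.

\bibitem{Dich} \textit{Pisier's dichotomy}, preprint (2026), arXiv:2612.36542.

\bibitem{STJ} G. Schechtman and N. Tomczak-Jaegermann, Polylog dimensional subspaces of $\ell_\infty^N$, in \textit{Geometric Aspects of Functional Analysis}, Springer, Cham, 2020.

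\end{thebibliography}

\end{document}
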